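# The Quasi-Polynomial Price of Low-Bit Preconditioning for Monotone Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods rely on a preconditioner, which recent work stores in as few as 4 bits per entry. We ask whether a small bitwidth can preserve the main theoretical benefit of these methods: a cost polynomial in the dimension $d$ and in $L=\log\kappa$, where $\kappa$ is the condition number. We study monotone equations that become well conditioned under an unknown preconditioner, with $\log^2 d\le L\le d$. The oracle is a fixed function and answers exactly. Queries may have up to $2^{L^{2/3}}$ binary digits on each side of the binary point.

For every fixed $\delta\in(0,1/2]$, we prove that a randomized algorithm with $L^{1-\delta}$ bits of memory per matrix entry needs $d^{-1}L^{\Omega(\log L)}$ queries, whatever encoding it uses. With $d^{2-\delta}$ bits in total, it needs $d^{\Omega(\log L)}$ queries. Conversely, $d^{O(\log L)}$ queries suffice with $O(dL)$ bits and a read-only random tape. When $L=d^{\Omega(1)}$, the complexity is therefore $d^{\Theta(\log d)}$ for every memory budget from a few vectors up to $L^{1-\delta}$ bits per entry. It becomes polynomial at $O(L)$ bits per entry.

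## 1 Introduction

A good preconditioner turns an ill-conditioned problem into an easy one, but it has $d^2$ entries. Wang, Zhou, Li and Huang [1] showed experimentally that the preconditioners of Shampoo [2] can be kept in 4 bits per entry with little loss. They identify small singular values as the main source of quantization error, and protect them by quantizing the eigenvector matrix. Their relative Frobenius error bound for this encoding does not depend on the spectrum. This raises the possibility that some encoding makes a fixed bitwidth sufficient at every condition number.

Counting matrices does not settle the question, because an algorithm can recompute what it cannot store. Linear systems, for example, can be solved in polynomial time and nearly linear space [3, 4]. Blanchard's lower bound for feasibility problems [5] prevents such recomputation by changing the oracle over time. An equation presented as a subroutine offers no such protection, since every earlier evaluation can be repeated.

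**Contributions:** We determine the cost of limited memory for monotone equations that admit a good preconditioner. Our results assume $\log^2 d\le L\le d$ and the mild bound on query precision in Section 2.2. The constant $\delta\in(0,1/2]$ is arbitrary.

Firstly, we rule out every low-bit encoding. With $L^{1-\delta}$ bits per entry, no algorithm makes $\mathrm{poly}(d,L)$ queries. With $d^{2-\delta}$ bits in total, $d^{\Omega(\log L)}$ queries are necessary. To our knowledge, these are the first superpolynomial lower bounds for memory-limited solvers of monotone equations with a fixed, exact oracle. The hard equations differ from linear ones by a superpolynomially small relative perturbation.

Secondly, we give an algorithm with $O(dL)$ bits and $d^{O(\log L)}$ queries. It composes $O(\log L)$ damped second-moment preconditioners and recomputes their entries on demand. Its exponent is optimal up to a constant factor for memory up to $d^{2-\delta}$. When $L=d^{\Omega(1)}$, this remains true up to $d^2L^{1-\delta}$ bits.

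Finally, we transfer the lower bounds to fixed points of Euclidean contractions and to convex feasibility with a fixed separation oracle.

## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm and $\|x\|_H=(x^{\mathsf T}Hx)^{1/2}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$. The number of singular values of $Y$ that are at most $\alpha$ is $n_\alpha(Y)$. The symbol $\log$ denotes the binary logarithm, and $c,C$ denote positive constants that may change between lines. Throughout, $\kappa=2^L$ for an integer $L$ with $\log^2d\le L\le d$, and $d$ is sufficiently large.

### 2.1 Preconditionable Monotone Equations

Let $\mathcal F(d,\kappa)$ consist of the maps $F:\mathbb R^d\to\mathbb R^d$ with $|F(0)|\le1$ for which some symmetric $H$ satisfies, for all $x,y$,

$$
\begin{gathered}
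I\preceq H\preceq\kappa I,\\
\langle F(x)-F(y),x-y\rangle\ge\tfrac12\|x-y\|_H^2,\\
\|F(x)-F(y)\|_{H^{-1}}\le2\|x-y\|_H .
\end{gathered}\tag{1}
$$

Such a map has a unique zero $x^*$, and $\|x^*\|_H\le2$. The task is to find $\hat x$ with $|\hat x-x^*|\le1/\kappa$.

The matrix $H$ is unknown. Given $H$, the iteration $x\leftarrow x-H^{-1}F(x)/8$ would finish in $O(L)$ steps. Without it, (1) only gives

$$
x\mapsto x-F(x)/(8\kappa)\quad\text{is}\quad\sqrt{1-1/(16\kappa)}\text{-Lipschitz}.\tag{2}
$$

### 2.2 Memory-Limited Algorithms

We follow the models of [6, 7]. An algorithm keeps $M$ bits between queries and has a read-only random tape. It chooses a query $x$ from its memory, the tape and the current time. It then receives $F(x)$ exactly and updates its memory. Computation between queries is unrestricted. It may stop at any time, and its last query is its output. It *solves* a class if it succeeds with probability at least $2/3$ on every member.

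We call $M/d^2$ the *bitwidth*. This accounts for any stored representation, including quantized entries, eigenvectors, factors and sketches.

Queries must lie in the grid

$$
\mathbb G=2^{-N}\mathbb Z^d\cap[-2^N,2^N]^d,\qquad N=\lceil 2^{L^{2/3}}\rceil .
$$

Since $N$ is superpolynomial in $d$, this admits every algorithm that writes its queries in binary with polynomially many digits.

## 3 Methodology

### 3.1 Recomputing the Preconditioner

A damped second-moment matrix of random evaluations reduces the condition number to about its square root. Algorithm 1 repeats this step.

**Algorithm 1 (Recomputed preconditioning).** Set $F_0=F$, $\kappa_0=\kappa$, $r=\lceil\log(L/\log d)\rceil$ and $n=C_0d$, where $C_0$ is a large integer constant.

1. For $i=0,\dots,r-1$, define the following objects implicitly.
   - Read new standard Gaussian vectors $z_1,\dots,z_n$ from the tape. Let $\tilde g_l$ approximate $F_i(z_l)-F_i(0)$ within distance $1$.
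   - Set $Q_i=\frac1n\sum_l\tilde g_l\tilde g_l^{\mathsf T}+\kappa_iI$.
   - Let $R_i$ be the scaled inverse Cholesky factor with $R_i^{\mathsf T}Q_iR_i=18d\kappa_iI$.
   - Set $F_{i+1}(x)=R_i^{\mathsf T}F_i(R_ix)$ and $\kappa_{i+1}=\lceil108d\sqrt{\kappa_i}\rceil$.
2. Starting from $0$, repeat $x\leftarrow x-F_r(x)/(8\kappa_r)$ for $C\kappa_rL$ steps.
3. Output $R_0\cdots R_{r-1}x$.

Whenever a matrix entry is needed, the queries defining it are repeated. Each level therefore multiplies the cost by $d^{O(1)}$. The next two subsections construct equations for which such nesting is unavoidable.

### 3.2 Hiding the Small Eigenvalues

Fix $\delta\in(0,1/2]$ and set

$$
J=\Big\lfloor\tfrac\delta2\log_{11}L\Big\rfloor,\qquad m=\Big\lfloor\frac d{2J}\Big\rfloor,\qquad \rho_1=\kappa^{1/3},\qquad\rho_{j+1}=\rho_j^{1/11}.
$$

Then $\log\rho_{J+1}\ge L^{1-\delta/2}/3$, so $\rho_{J+1}$ exceeds every fixed power of $N$.

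For $j\le J$, let $A_j=B_jW_j$, where $B_j\in\mathbb R^{m\times m}$ and $W_j\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. Define

$$
Sx=(x,\rho_1A_1x,\dots,\rho_JA_Jx),\qquad H=S^{\mathsf T}S=I+\sum_{j=1}^J\rho_j^2A_j^{\mathsf T}A_j .
$$

Let $\xi$ be an independent centered Gaussian field with values in $\mathbb R^d$. Its coordinates are independent and stationary, with covariance

$$
\psi(z)=\int_{2^{-4N}}^{2^{4N}}e^{-\omega^2|z|^2/2}\,\omega^{-3}\,d\omega .
$$

For a unit vector $e$, the hard map is given on $\mathbb G$ by $\Phi(x)-e$, where

$$
\Phi(x)=Hx+\phi(x),\qquad\phi(x)=N^{-3}\big(\xi(Sx)-\xi(0)\big).\tag{3}
$$

The field is drawn once and never changes. It is rough at every scale of the grid, so it cannot be cancelled by subtracting nearby evaluations. The contribution of $A_{j+1}$ is then visible only through pairs of queries whose difference is nearly annihilated by $A_j$.

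### 3.3 Flat Directions and Time Windows

We treat two memory regimes together. In both, $\Lambda=10M$.

| Regime | $M$ | $\Delta$ | $q$ |
|---|---|---|---|
| (a) | $d^2L^{1-\delta}$ | $L$ | $\lfloor m/8\rfloor$ |
| (b) | $d^{2-\delta}$ | $d$ | $\lfloor\sqrt\Lambda\rfloor$ |

Set

$$
s=\lfloor\Delta^{\delta/20}\rfloor,\qquad k=2\Big\lfloor\frac q{10s^2}\Big\rfloor,\qquad T=s^{J-1},\qquad\alpha_j=\rho_{j+1}^{-8},\qquad\beta_j=\rho_{j+1}^{-3}.
$$

For large $d$ we have $q\le m/8$, $4\le k\le d/80$ and $T,\Lambda\le N$. Also $\alpha_j\beta_j\rho_j=1$.

Split a run of $T$ queries into consecutive *level-$j$ windows* of length $s^{j-1}$. The *directions* of a pair of windows, possibly equal, are the normalized nonzero differences among their queries and the origin. A direction $u$ is *$j$-flat* if $|A_ju|\le\alpha_j$. A sequence of unit vectors is *$\beta$-independent* if each is at distance greater than $\beta$ from the span of its predecessors.

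> **Property $\mathcal P_j$.** No pair of level-$j$ windows has a $\beta_j$-independent sequence of $k$ directions that are all $j$-flat.

If $\mathcal P_j$ holds, two windows of the next level reveal little more than $q$ matrix–vector products with $A_{j+1}^{\mathsf T}A_{j+1}$. We will show that this is too little to violate $\mathcal P_{j+1}$, whatever the memory contains when those windows begin.

## 4 Theoretical Analysis

We begin with the step behind Algorithm 1.

**Lemma 1.** *Suppose $F_i$ satisfies (1) with $(H,\kappa_i)$, where $\kappa_i\ge2$. With probability at least $1-2e^{-d}$,*

$$
\tfrac16\sqrt{\kappa_i}\,H\preceq Q_i\preceq18d\kappa_iH .
$$

*On this event, $F_{i+1}$ satisfies (1) with $(R_i^{\mathsf T}HR_i,\kappa_{i+1})$.*

**Theorem 1.** *Algorithm 1 solves $\mathcal F(d,\kappa)$ with $O(dL)$ bits of memory and $d^{O(\log L)}$ queries, each having $O(L)$ digits per coordinate. With $O(d^2L)$ bits, it needs only $d^{O(1)}$ queries.*

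For the lower bound, we first describe the field. Given points $w_0,\dots,w_t$ and a vector $\mu\in\mathbb R^{t+1}$ with zero sum, put

$$
\mathcal E(\mu)=\sum_{i,l}\mu_i\mu_l\,\psi(w_i-w_l).
$$

The transport norm $\|\mu\|_*$ is the minimum of $\sum|a_{il}||w_i-w_l|$ over all representations $\mu=\sum a_{il}(\mathbf 1_i-\mathbf 1_l)$, where $\mathbf 1_i$ is a standard basis vector.

**Lemma 2.** *Suppose $t\le2N$ and all pairwise distances lie in $[2^{-N},2^{3N}]$.*

1. *We have $cN^{-6}\|\mu\|_*^2\le\mathcal E(\mu)\le CN\|\mu\|_*^2$.*
2. *Suppose $|(\hat w_i-\hat w_l)-(w_i-w_l)|\le\theta|w_i-w_l|$ for all $i,l$, where $\theta\le1/100$. Then the form $\hat{\mathcal E}$ of the points $\hat w_i$ satisfies $|\hat{\mathcal E}(\mu)-\mathcal E(\mu)|\le CN\sqrt\theta\,\|\mu\|_*^2$.*

The next two lemmas show that matrix–vector products yield few approximate kernel vectors. Let $\mathcal L$ retain the entries of a matrix on and below the diagonal.

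**Lemma 3.** *Let $K\in\mathbb R^{p\times p}$ satisfy $\|K\|\le1$ and $\|\mathcal L(K)\|_F\le\epsilon\sqrt p$. For every $D\ge1$,*

$$
n_{1/(2D)}(I+K)\le2p/D+CD\epsilon p\log(2p).
$$

**Lemma 4.** *Let $A=BW$ be distributed as in Section 3.2, and let $1\le q\le m/8$, $\Lambda\ge1$ and $0<\alpha\le1/d$. An algorithm with unlimited memory adaptively chooses orthonormal vectors $u_1,\dots,u_q$, receiving $Au_t$ and $A^{\mathsf T}Au_t$ after each choice. Put $U=[u_1,\dots,u_q]$. With probability at least $1-Ce^{-\Lambda}$,*

$$
n_\alpha(WU)\le C\min\left\{\frac{q+\Lambda/m}{\log(1/\alpha)},\ \ q\Big(\frac{q^2+\Lambda}{qm}\Big)^{1/4}\log d\right\}.
$$

The failure probability is small enough for a union bound over all memory states. Combining Lemmas 2 and 4 gives the following.

**Proposition 1.** *In either regime, let a deterministic algorithm with at most $M+1$ bits make $T$ queries to $\Phi$. Then $\mathcal P_1,\dots,\mathcal P_J$ all hold with probability $1-o(1)$, uniformly over the algorithm.*

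**Theorem 2.** *Fix $\delta\in(0,1/2]$. There is $c_\delta>0$ such that the following holds for large $d$ and $\log^2d\le L\le d$. Suppose a randomized algorithm solves $\mathcal F(d,2^L)$ with $M$ bits and at most $T_0$ queries in $\mathbb G$.*

- *(a) If $M\le d^2L^{1-\delta}$, then $T_0\ge d^{-1}L^{c_\delta\log L}$.*
- *(b) If $M\le d^{2-\delta}$, then $T_0\ge d^{c_\delta\log L}$.*

By Theorems 1 and 2, the query complexity is $d^{\Theta(\log L)}$ whenever $CdL\le M\le d^{2-\delta}$. If $L\ge d^\delta$, the same holds throughout $CdL\le M\le d^2L^{1-\delta}$.

**Corollary 1.** *Under the same assumptions, both bounds of Theorem 2 hold for the following tasks.*

1. *Finding, within distance $1/\kappa$, the fixed point of a Euclidean contraction with factor $1-1/(32\kappa)$, given that this point has norm at most $2$.*
2. *Finding a point in a convex set that lies in the ball of radius $3$ about the origin and contains a ball of radius $1/(20\kappa^2)$, using a separation oracle that is a fixed function of the query.*

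Theorem 1 is proved in Appendix A and the other statements in Appendix B.

## 5 Related Work

**Compressed preconditioners.** Wang et al. [1] quantize eigenvectors, Li et al. [8] quantize Cholesky factors, and Feinberg et al. [9] use low-rank sketches. The matrix $Q_i$ is a damped second-moment statistic of the kind used by AdaGrad [10] and Shampoo [2].

**Memory lower bounds.** Woodworth and Srebro [6] asked for the tradeoff between memory and queries in convex optimization. Marsden et al. [7], Blanchard, Zhang and Jaillet [11], and Chen and Peng [12] proved superlinear polynomial bounds. Menart, Nikolov and Shamir [13] give stronger tradeoffs.

For feasibility, Blanchard [5] proved bounds polynomial in the inverse accuracy with oracles that vary over time. Yu and Blanchard [14] give exponential tradeoffs at high accuracy, and we claim no priority over their work for Corollary 1(2). Feasibility bounds do not by themselves apply to $\mathcal F(d,\kappa)$, because separation oracles need not be monotone. We take robust independence from [7] and nested time windows from [5]. The new ingredient is the field (3), together with the simulation that limits what repeated queries reveal.

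**Algorithms with little memory.** The recursive cutting-plane method of [15] applies to our class. It uses $O(d^2L/p)$ bits and $(CdL/p)^p$ queries, so reaching $O(dL)$ bits costs $(CL)^d$ queries. Modular arithmetic as a way to save space in linear algebra is well established [3, 4].

**Tools.** Lemma 1 uses the small-ball method [16]. Lemma 2(1) is related to local nondeterminism of Gaussian fields [17]. The gradual exposure of Gaussian matrices in Lemma 4 follows Braverman et al. [18].

## 6 Conclusions, Limitations, and Broader Impact

In our model, no fixed bitwidth solves preconditionable monotone equations with $\mathrm{poly}(d,\log\kappa)$ queries. Recomputation keeps the cost quasi-polynomial, and its exponent is optimal up to a constant factor in the ranges stated after Theorem 2.

**Limitations.** The hard maps are not gradients, so the question of [6] for convex minimization is not settled here. The lower bound uses the finite query grid. For memory near or above $d^2$ and $L=d^{o(1)}$, our two bounds need not match. Theorem 1 covers class (1), and we claim no matching upper bound for the tasks in Corollary 1. The results are asymptotic and do not conflict with the experiments of [1], where damping caps the condition number of the preconditioner.

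**Broader Impact.** This work is theoretical. It shows that a polynomial guarantee for low-bit preconditioning must use more than monotonicity and the existence of a good preconditioner.

## A Implementation Details and Proof of Theorem 1

**Correctness.** By Lemma 1, with probability at least $1-2re^{-d}$, each $F_i$ satisfies (1) with parameter $\kappa_i$. The recursion gives $\log\kappa_i\le2^{-i}L+O(\log d)$, so $\kappa_r=d^{O(1)}$. Since $Q_i\succeq\kappa_iI$, we have $\|R_i\|\le\sqrt{18d}$.

The zero of $F_r$ has norm at most $\|x^*\|_H\le2$. By (2), step 2 finds it within $2^{-C'L}$ for any prescribed constant $C'$, also when each iteration is rounded to $O(L)$ digits. Step 3 enlarges the error by at most $d^{O(r)}=2^{O(L)}$.

**Determinants.** Let $Z$ be an integer matrix of order at most $d$ with $w$-bit entries, where $\log d\le w\le O(d)$. Its determinant can be computed with $O(dw)$ bits and $d^{O(1)}$ readings of entries, as follows.

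Modulo a prime larger than $d$, repeated matrix–vector products give $\operatorname{tr}Z,\dots,\operatorname{tr}Z^d$ while storing $O(d)$ residues. Newton's identities then give the determinant modulo that prime. Since $|\det Z|\le2^{O(dw)}$, it suffices to use $O(dw)$ primes of $O(\log d)$ bits. We combine their residues one at a time by Chinese remaindering.

Each nonzero entry of an inverse Cholesky factor is a signed minor divided by the square root of a product of two leading principal minors. Round the $\tilde g_l$ to $O(\log d)$ fractional digits, so that $Q_i$ is a scaled integer matrix with $w=O(\log\kappa_i)$. A product with $R_i$ or $R_i^{\mathsf T}$ then needs two vectors, $O(d\log\kappa_i)$ further bits, and $d^{O(1)}$ evaluations of $F_i$ to accuracy $1/4$. These evaluations always use the same deterministic procedure, so $Q_i$ is a fixed matrix.

**Memory.** To evaluate $F_l$, apply $R_{l-1},\dots,R_0,F,R_0^{\mathsf T},\dots,R_{l-1}^{\mathsf T}$ in turn to one vector. At level $i$, both the size of that vector and the later amplification of a rounding error are at most $\kappa_id^{O(r)}$. For accuracy $1/4$, it therefore suffices to keep $O(\log\kappa_i+r\log d)$ digits at that level.

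Levels strictly decrease along any chain of active calls. The total memory, including $O(dL)$ bits for the vectors in steps 2 and 3, is

$$
O(dL)+O\Big(d\sum_{i<r}(2^{-i}L+r\log d)\Big)=O(dL),
$$

because $r^2\log d=O(L)$.

**Queries.** The cost $E_l$ of evaluating $F_l$ satisfies $E_l\le1+d^{O(1)}\sum_{i<l}E_i$. The total is thus $d^{O(r)}$. Alternatively, storing all the $\tilde g_l$ takes $O(d^2\sum_i\log\kappa_i)=O(d^2L)$ bits and reduces each evaluation to one query. ∎

## B Proofs

### Proof of Lemma 1

Let $g(z)=F_i(z)-F_i(0)$ and $\Gamma=\frac1n\sum_lg(z_l)g(z_l)^{\mathsf T}$. For a unit vector $v$, the function $\langle g(z),v\rangle$ increases along $v$ at rate at least $\frac12\|v\|_H^2$. On each line parallel to $v$, the inequality $|\langle g(z),v\rangle|\le\frac14\|v\|_H^2$ therefore confines $z$ to an interval of length at most $1$. This event has Gaussian probability below $0.4$.

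Slabs in $\mathbb R^d$ have VC dimension $O(d)$. For large $C_0$, the VC inequality shows that, with probability at least $1-e^{-d}$, each of these slabs contains at most half of the $g(z_l)$. Then every unit $v$ satisfies

$$
v^{\mathsf T}(\Gamma+\kappa_iI)v\ge\tfrac1{32}\|v\|_H^4+\kappa_i\ge\tfrac13\sqrt{\kappa_i}\,\|v\|_H^2 .
$$

By (1), $g(z)g(z)^{\mathsf T}\preceq4\kappa_i|z|^2H$. With probability at least $1-e^{-d}$, the average of $|z_l|^2$ is at most $2d$, so $\Gamma+\kappa_iI\preceq9d\kappa_iH$.

Since $|\tilde g_l-g(z_l)|\le1$ and $\kappa_i\ge2$, the matrices $Q_i$ and $\Gamma+\kappa_iI$ are within a factor $2$ of each other. This proves the first claim, which implies $I\preceq R_i^{\mathsf T}HR_i\preceq108d\sqrt{\kappa_i}\,I$. The other two inequalities in (1) are invariant under the change of variables. ∎

### Proof of Lemma 2

**Upper bound and stability.** Differentiation under the integral gives $\|\nabla^2\psi\|\le CN$ and $\|\nabla^3\psi(z)\|\le C/|z|$. Hence

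$$
\|\nabla^2\psi(z+h)-\nabla^2\psi(z)\|\le CN\min\{1,|h|/|z|\}.\tag{4}
$$

Consider two pairs of points $(w+u,w)$ and $(w'+v,w')$, and put $z=w-w'$. The bilinear form associated with $\mathcal E$, evaluated on the two corresponding vectors $\mathbf 1_i-\mathbf 1_l$, equals

$$
-\int_0^1\!\!\int_0^1u^{\mathsf T}\nabla^2\psi(z+au-bv)\,v\,da\,db .\tag{5}
$$

Its absolute value is at most $CN|u||v|$.

Put $\ell=|z|+|u|+|v|$. Passing to the points $\hat w_i$ changes $u$ and $v$ by relative amounts at most $\theta$, and moves the argument of $\nabla^2\psi$ by at most $\theta\ell$.

The set of $(a,b)$ with $|z+au-bv|\le\sqrt\theta\,\ell$ has area at most $12\sqrt\theta$. Indeed, it is empty if $|z|\ge2(|u|+|v|)$, and otherwise $\max\{|u|,|v|\}\ge\ell/6$. By (4), expression (5) thus changes by at most $CN\sqrt\theta\,|u||v|$. Summing over an optimal representation of $\mu$ proves part 2 and the upper bound in part 1.

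**Lower bound.** Let $\zeta$ be a standard Gaussian vector and put $f(y)=\sum_i\mu_i\mathbf 1\{\langle\zeta,w_i\rangle\le y\}$. This is a compactly supported step function. With $\tilde f$ denoting its Fourier transform,

$$
\mathcal E(\mu)=\mathbb E_\zeta\int_{2^{-4N}}^{2^{4N}}|\tilde f(\omega)|^2\,\frac{d\omega}\omega .\tag{6}
$$

With probability at least $1/2$, every difference $z=w_i-w_l$ satisfies $cN^{-2}|z|\le|\langle\zeta,z\rangle|\le CN|z|$. Fix such a $\zeta$. Representing $\mu$ by pairs that are consecutive in the projected order shows that $\|f\|_1\ge cN^{-2}\|\mu\|_*$.

Some interval between consecutive projected points carries at least a fraction $1/(2N)$ of $\|f\|_1$. Let $h$ be its length, so that $cN^{-2}2^{-N}\le h\le CN2^{3N}$. Let $\tau$ be the tent function of height $1$ on this interval. Then

$$
\Big|\int f\tau\Big|\ge\frac{\|f\|_1}{4N},\qquad|\tilde\tau(\omega)|\le C\min\Big\{h,\frac1{h\omega^2}\Big\}.
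$$

In Parseval's identity for $\int f\tau$, the frequencies with $|\omega|\notin[2^{-4N},2^{4N}]$ contribute at most

$$
C\|f\|_1\,2^{-4N}(h+1/h)\le\|f\|_1/(8N).
$$

Also $\int_0^\infty|\tilde\tau(\omega)|^2\omega\,d\omega\le C$. By Cauchy–Schwarz, the integral in (6) is at least $cN^{-2}\|f\|_1^2\ge cN^{-6}\|\mu\|_*^2$. ∎

### Proof of Lemma 3

Put $\vartheta=1-1/D$ and $X=(I+\vartheta K)^{-1}$. Then $\|X\|\le D$ and $v^{\mathsf T}Xv\ge0$ for all $v$. If $v$ is a unit vector with $|(I+K)v|\le1/(2D)$, the identity

$$
v=Xv/D+\vartheta X(I+K)v
$$

gives $v^{\mathsf T}Xv\ge D/2$. Therefore $n_{1/(2D)}(I+K)\le(2/D)\operatorname{tr}X$.

Write $X=I+Y+V$, with $Y$ lower triangular and $V$ strictly upper triangular. Triangular truncation has norm $O(\log(2p))$ with respect to the spectral norm [19], so $\|V\|\le CD\log(2p)$. Applying $\mathcal L$ to $X=I-\vartheta XK$ yields

$$
Y=-\vartheta\big[\mathcal L(K)+\mathcal L(YK)+\mathcal L(V\mathcal L(K))\big].
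$$

Taking Frobenius norms gives $(1-\vartheta)\|Y\|_F\le(1+\|V\|)\epsilon\sqrt p$. Hence

$$
\operatorname{tr}X\le p+\sqrt p\,\|Y\|_F\le p+CD^2\epsilon p\log(2p).\qquad∎
$$

### Proof of Lemma 4

**Exposing the matrices.** We use the standard conditioning property of Gaussian matrices. After adaptively chosen products on the left and right, the block between the orthogonal complements of the queried spaces is still a fresh Gaussian matrix. In round $t$, reveal the following.

1. Reveal $Wu_t$. Let $z_t$ be its normalized component orthogonal to $z_1,\dots,z_{t-1}$.
2. Reveal $Bz_t$. Write its component orthogonal to $v_1,\dots,v_{t-1}$ as $\chi_tv_t$, with $|v_t|=1$ and $\chi_t>0$.
3. Reveal $b_t=B^{\mathsf T}v_t$ and then $W^{\mathsf T}b_t$.

These vectors are well defined almost surely. They determine both answers, since $Au_t\in\operatorname{span}(v_1,\dots,v_t)$.

Let $\Pi_t$ project onto $\operatorname{span}(z_1,\dots,z_t)$. Completing the fresh components with auxiliary Gaussians, we obtain

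$$
Wu_t\in g_t+\operatorname{span}(b_1,\dots,b_{t-1}),\qquad b_t=\chi_tz_t+(I-\Pi_t)h_t .
$$

Here $g_t$ and $h_t$ have law $\mathcal N(0,I/m)$, and $m\chi_t^2$ is chi-square with $m-t+1$ degrees of freedom. Each is independent of everything exposed before it.

Put $p=2q$ and form the $m\times p$ matrices

$$
Y=[g_1,b_1,\dots,g_q,b_q],\quad G=[g_1,h_1,\dots,g_q,h_q],\quad Z=[0,z_1,\dots,0,z_q].
$$

For $a\in\mathbb R^q$, we have $WUa=Ya'$, where $a'$ depends linearly on $a$ and has $a$ as its odd coordinates. Thus $n_\alpha(WU)\le n_\alpha(Y)$.

**Concentration.** Let $O$ be the polar factor of $G$, and put $\epsilon=\sqrt{(q^2+\Lambda)/(qm)}$. Consider the four quantities

$$
\|G-O\|_F,\qquad\|\mathcal L(G^{\mathsf T}Z)\|_F,\qquad\Big(\sum_t|\Pi_th_t|^2\Big)^{1/2},\qquad\Big(\sum_t(\chi_t-1)^2\Big)^{1/2}.
$$

Each is distributed as an $m^{-1/2}$-Lipschitz function of standard Gaussians and has second moment at most $Cq^2/m$. For the first, this follows because it is the distance from $G$ to the matrices with orthonormal columns and is at most $\|G^{\mathsf T}G-I\|_F$. The second and third are norms of independent Gaussian coordinates, because the relevant $z_t$ are orthonormal and determined before the Gaussian column is drawn. For the fourth, use $|\chi_t-1|\le|\chi_t^2-1|$.

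With probability at least $1-4e^{-\Lambda}$, all four are at most $C\epsilon\sqrt q$. Writing $K=O^{\mathsf T}Z$, we then have

$$
\|Y-O-Z\|_F\le C\epsilon\sqrt q,\qquad\|K\|\le1,\qquad\|\mathcal L(K)\|_F\le C\epsilon\sqrt q.\tag{7}
$$

**First bound.** Project a column of $Y$ orthogonally to all earlier columns and all $z_t$ determined so far. The result is a fresh Gaussian vector in dimension at least $m-3q\ge m/2$. The distance $\ell$ of this column from the span of the earlier ones therefore satisfies $\mathbb E[\ell^{-m/4}\mid\text{past}]\le C^m$.

The product of these distances is the product of the singular values $\sigma_i$ of $Y$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$
\sum_i\ln\sigma_i\ge-C(q+\Lambda/m).
$$

On the other hand, $\sum_i\ln\sigma_i\le n_\alpha(Y)\ln\alpha+\|Y\|_F^2$. By (7), $\|Y\|_F^2\le C(q+\Lambda/m)$, and the first bound follows.

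**Second bound.** We may assume $\epsilon\le1$. Put $D=\epsilon^{-1/2}$. Since $\epsilon\ge m^{-1/2}$, we have $\alpha\le1/(4D)$.

By (7), the matrix $O^{\mathsf T}Y-(I+K)$ has at most $CD^2\epsilon^2q$ singular values above $1/(4D)$. Weyl's inequality and Lemma 3 give

$$
n_\alpha(Y)\le n_{1/(4D)}(O^{\mathsf T}Y)\le n_{1/(2D)}(I+K)+CD^2\epsilon^2q\le Cq\sqrt\epsilon\,\log d.\qquad∎
$$

### Proof of Proposition 1

Let $\mathcal G$ be the event that $\|A_j\|\le d$ and $\|B_j^{-1}\|\le d^2$ for all $j$. Standard bounds on extreme singular values of Gaussian matrices give $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$ we have $H\preceq\kappa I$, and distinct points of $S\mathbb G$ have distances in $[2^{-N},2^{3N}]$.

Apply Lemma 4 with $\alpha=1/\rho_{J+1}$. Its first bound is at most $CqJ^2L^{-\delta/2}$ in regime (a). Its second is at most $CqJ^{1/4}d^{-\delta/8}\log d$ in regime (b). Each is at most $q\Delta^{-\delta/9}<k/2$. Thus every algorithm as in Lemma 4 satisfies

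$$
\Pr\big[n_{1/\rho_{J+1}}(WU)\ge k/2\big]\le Ce^{-\Lambda}.\tag{8}
$$

Property $\mathcal P_1$ always holds, since two queries span at most two dimensions. Fix $j<J$. We bound the probability that $\mathcal G$ and $\mathcal P_j$ hold while $\mathcal P_{j+1}$ fails. Write $A=A_{j+1}=BW$ and $\rho=\rho_{j+1}$.

**Step 1: fixing the memory states.** Fix two level-$(j+1)$ windows and a starting memory state for each. Also fix $k$ pairs of query indices in these windows, allowing the origin as an index. Run the windows one after the other from the fixed states. A repeated query receives its earlier answer, and the origin receives $0$. Denote the distinct nonzero queries by $x_1,x_2,\dots$ and their answers by $y_1,y_2,\dots$, and put $x_0=0$.

Maintain a subspace, initially zero. Before answering $x_t$, repeatedly add to it any $j$-flat direction among the differences of $x_0,\dots,x_t$ that is at distance greater than $\beta_j$ from it. Call the resulting subspace $\mathcal U_t$. Abort if its dimension would exceed $4s^2k$. This rule depends only on $A_j$ and the transcript.

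Call the experiment *bad* if $\mathcal G$ holds, there is no abort, and the $k$ designated directions are $(j+1)$-flat and $\beta_{j+1}$-independent.

Every direction of the two windows belongs to one of at most $4s^2$ pairs of level-$j$ windows. A subsequence of a $\beta_j$-independent sequence is $\beta_j$-independent. So under $\mathcal P_j$, the experiment started from the true memory states does not abort. If also $\mathcal G$ holds and $\mathcal P_{j+1}$ fails, one of the experiments is therefore bad. The number of experiments is at most

$$
2^{2M+2}\,T^2\,(2T+1)^{2k}\le e^{\Lambda/2},\tag{9}
$$

because $M\ge d^{3/2}$ and $k\log T\le d\log^2d$.

**Step 2: a surrogate matrix.** Put $\hat A_t=P_{A\mathcal U_t}A$. It is determined by the values of $A$ and $A^{\mathsf T}A$ on $\mathcal U_t$. Both $A-\hat A_t$ and $A^{\mathsf T}A-\hat A_t^{\mathsf T}\hat A_t$ vanish on $\mathcal U_t$. On $\mathcal G$, their norms are at most $d$ and $d^2$. Define $\hat S_t$ and $\hat H_t$ by replacing $A$ with $\hat A_t$.

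Every difference $u$ among $x_0,\dots,x_t$ satisfies

$$
\operatorname{dist}(u,\mathcal U_t)\le\beta_j\|u\|_H .
$$

If its direction is $j$-flat, this holds by construction. Otherwise $|u|<|A_ju|/\alpha_j\le\|u\|_H/(\alpha_j\rho_j)=\beta_j\|u\|_H$. With $\theta=d^2/\rho$, it follows on $\mathcal G$ that

$$
|(H-\hat H_t)u|\le\theta|Su|,\qquad|(S-\hat S_t)u|\le\theta|Su|.\tag{10}
$$

**Step 3: comparing likelihoods.** Condition on matrices in $\mathcal G$. For a fixed list $x_1,\dots,x_t$, each coordinate of the answers is a Gaussian vector in $\mathbb R^t$. Its covariance $\Sigma$ satisfies $a^{\mathsf T}\Sigma a=N^{-6}\mathcal E(\mu)$, where $\mu=\sum_ia_i(\mathbf 1_i-\mathbf 1_0)$ and $w_i=Sx_i$.

Let $\hat\Sigma$ be the covariance under the surrogate, and let $h$ be the difference of the two means. By (10), $|\langle a,h\rangle|\le\theta\|\mu\|_*$. Lemma 2 now gives, with $\gamma=N^C\sqrt\theta$,

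$$
(1-\gamma)\Sigma\preceq\hat\Sigma\preceq(1+\gamma)\Sigma,\qquad h^{\mathsf T}\Sigma^{-1}h\le\gamma^2.\tag{11}
$$

The same bounds hold for every prefix of the list.

Let $f$ and $\hat f_t$ be the true and surrogate joint densities of the answers at the listed points. In the adaptive experiment, $y_t$ has conditional density $f(y_{\le t})/f(y_{<t})$. Its standardized innovations are independent standard Gaussians, at most $2dT$ in number. Except with probability $e^{-N}$, their squares sum to at most $N^3$.

On that event, the true squared Mahalanobis distance of every prefix is at most $N^3$. By (11) and the Gaussian density formula,

$$
|\ln f(y_{\le i})-\ln\hat f_t(y_{\le i})|\le C\gamma N^3\le\frac1{4T}\qquad(i\le t).
$$

The last inequality holds because $\rho$ exceeds every fixed power of $N$.

Define a *simulated experiment* by drawing $y_t$ from $\hat f_t(y_{\le t})/\hat f_t(y_{<t})$. This is defined for all matrices, since $\hat S_t$ is injective and $\psi$ is strictly positive definite. Multiplying at most $2T$ ratios of conditional densities gives

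$$
\Pr[\text{bad}]\le e\cdot\Pr_{\rm sim}[\text{bad}]+e^{-N}.\tag{12}
$$

**Step 4: bounding the simulated experiment.** Given the other matrices, the simulation accesses $A$ only through $Au$ and $A^{\mathsf T}Au$ for $u\in\mathcal U_t$. At the end, let it also query the span of the $k$ designated directions. This takes at most $4s^2k+k\le q$ orthonormal queries, which we pad to $q$. It is thus an algorithm as in Lemma 4.

Suppose it is bad, and write $\beta=\beta_{j+1}$. The matrix of designated directions has singular values $\sigma_1\ge\dots\ge\sigma_k$ with $\prod\sigma_i\ge\beta^k$ and $\sum\sigma_i^2=k$. The largest $k/2$ have product at most $2^{k/4}$, so $\sigma_{k/2}\ge\beta^2/2$. Hence the queried space contains a subspace of dimension $k/2$ on which

$$
|Wu|\le d^2|Au|\le2d^2\sqrt k\,\alpha_{j+1}\beta^{-2}|u|=2d^2\sqrt k\,\rho_{j+2}^{-2}|u|\le|u|/\rho_{J+1}.
$$

By (8) and (12), each real experiment is bad with probability at most $Ce^{-\Lambda}$. A union bound using (9), followed by one over $j$, completes the proof. ∎

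### Proof of Theorem 2

**The instances are admissible.** On $\mathcal G$, Lemma 2 bounds the variance of each coordinate of $\xi(Sx)-\xi(Sy)$ by $CN\|x-y\|_H^2$. The grid has $2^{O(dN)}$ pairs. A union bound shows that, with probability $1-o(1)$,

$$
|\phi(x)-\phi(y)|\le N^{-1}\|x-y\|_H\qquad\text{for all }x,y\in\mathbb G.
$$

Kirszbraun's theorem extends $\phi|_{\mathbb G}$ to $\mathbb R^d$ with the same bound. Use this extension in (3). Since $H\succeq I$ and $\phi(0)=0$, the map $\Phi-e$ belongs to $\mathcal F(d,\kappa)$ for every unit vector $e$.

**Solutions are flat.** Suppose the solver satisfies $4kT_0\le T$. Draw independent uniform unit vectors $e_1,\dots,e_{4k}$, and run the solver on $\Phi-e_1,\dots,\Phi-e_{4k}$ in turn. Pad the runs with queries at the origin, using one extra bit to mark a finished run. For fixed tapes and $e_i$, this is a deterministic algorithm making $T$ queries to $\Phi$. By Proposition 1, $\mathcal P_J$ holds with probability $1-o(1)$.

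For admissible instances, the expected number of failed runs is at most $4k/3$. By Markov's inequality, at least $k$ runs succeed with probability at least $5/9$.

Let $\Pi$ project onto $\bigcap_j\ker A_j$, which has dimension at least $d/2$. Since $\Pi H=\Pi$, the zero $x_i^*$ of $\Phi-e_i$ satisfies $\Pi x_i^*=\Pi e_i-\Pi\phi(x_i^*)$. A successful output $\hat x_i$ therefore satisfies

$$
\|\hat x_i\|_H\le3,\qquad|\Pi\hat x_i-\Pi e_i|\le3/N .
$$

As $4k\le d/20$, the matrix $[\Pi e_1,\dots,\Pi e_{4k}]$ has smallest singular value at least $0.4$ with probability $1-o(1)$. The matrix of successful outputs then has smallest singular value at least $1/3$.

After normalization, these outputs are $\beta_J$-independent. They also satisfy $|A_Ju|\le9/\rho_J\le\alpha_J$. They are directions of the single level-$J$ window, so $\mathcal P_J$ fails with probability at least $5/9-o(1)$. This is a contradiction.

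We conclude that

$$
T_0>\frac{s^{J-1}}{4k}\ge d^{-1}\Delta^{c_\delta\log L}.
$$

Taking $\Delta=L$ proves (a). Taking $\Delta=d$ and decreasing $c_\delta$ proves (b). ∎

### Proof of Corollary 1

Part 1 follows from (2), since the fixed point of that contraction is $x^*$.

For part 2, let $\mathcal K$ be the ball of radius $1/(20\kappa^2)$ about $x^*$. If $|F(x)|>1/(2\kappa)$, then (1) gives

$$
\langle F(x),x-x^*\rangle\ge\frac{|F(x)|^2}{8\kappa}>\frac{|F(x)|}{16\kappa^2}.
$$

So $F(x)/|F(x)|$ separates $x$ from $\mathcal K$. Complete these answers to a fixed separation oracle for $\mathcal K$ in any way.

Run the feasibility algorithm, and stop at its first query with $|F(x)|\le1/(2\kappa)$. Until then, its answers can be computed from $F$. A successful run reaches such a query, because every point of $\mathcal K$ has this property. By (1), that query satisfies $|x-x^*|\le2|F(x)|\le1/\kappa$. The resulting algorithm solves $\mathcal F(d,\kappa)$ with the same memory and no more queries, so Theorem 2 applies. ∎
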